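# Distance Certificates for Exact Gaussian Process Barriers: A Kernel Classification and the Logarithmic Exponent of the Squared-Exponential Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the ordinary Gaussian Process (GP) posterior mean, fitted with a constant label to an obstacle point cloud in dimension $n\ge2$, keeps its safe set at a guaranteed distance from the cloud. For stationary kernels whose spectral density is positive and dominates its derivatives up to order $\lfloor n/2\rfloor+1$, we prove that the mean differs from the label by at most a fixed multiple of the posterior standard deviation, for every finite cloud. At small noise, this gives a length-scale calibration independent of the number and arrangement of the points. Among Gaussian scale mixtures satisfying a moment condition and a tail-regularity condition, such a calibration exists exactly when the kernel is not entire. In the same class, the excluded region stays within a bounded distance of the cloud exactly when a logarithmic spectral integral converges. For the squared-exponential kernel with $N$ points and a noise ratio between $N^{-b}$ and a small multiple of $(\log N)^{-n/2}$, the best certifiable distance is $(\log N)^{-n/4+o(1)}$ length scales. Subject to feasibility, the calibrated barriers yield a safety controller for moving obstacles.

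## I. Introduction

Control Barrier Functions (CBFs) turn a description of a safe set into a constraint on the control input [1]. In an unknown environment, that description must be built from sensor data. A common construction assigns one label to all observed obstacle points, performs GP regression, and thresholds or transforms the posterior mean. It is used in LiDAR-based barrier synthesis [2], in GP distance fields [3]–[5], and in controllers built on those fields [6].

A safety guarantee then requires the level sets of the posterior to stay away from the obstacle. The regression weights can have either sign, so additional observations need not enlarge the excluded region. The analyses in [4], [5] treat a single point, weakly correlated points, or one tight cluster. Localization estimates for Matérn interpolation, such as [7], depend on the regularity of the point set. The classical power-function bound [8] involves the native-space norm of the target, and a nonzero constant does not belong to the native space on $\mathbb R^n$.

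Zarabini, Di Gregorio and Notarstefano [9] single out this link between level sets and distance as an open difficulty. They obtain a certificate by designing a cloud-dependent kernel with a diagonal Gram matrix, whose posterior is a convex combination of one-point posteriors. This leaves the question open for the stationary kernels used in [2]–[6].

This paper addresses that question with three results, for dimension $n\ge2$.

First, for a class of *tempered* kernels containing every Matérn kernel, and for small noise, we prove a distance certificate valid for all finite clouds. Its constants are explicit in two and three dimensions.

Second, we classify the Gaussian scale mixtures that satisfy a moment condition and have a well-defined spectral decay rate. At small noise, Matérn kernels are safe and have bounded conservatism. Rational quadratic kernels with enough moments are safe but can exclude points arbitrarily far from the data. Entire kernels have neither property. Analyticity, which is responsible for other defects of GP regression [10], is therefore not the threshold for safety.

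Third, we determine the cost of using the squared-exponential kernel. In the noise range stated in Theorem 2, its length scale must grow as $(\log N)^{n/4}$, up to a power of $\log\log N$, and this growth suffices.

Sections II and III fix the setting, and Section IV states the results. Section V derives them from auxiliary statements proved in the Appendix. Section VI evaluates the constants.

*Notation.* We write $|\cdot|$ for the Euclidean norm and $d_{\mathrm H}$ for the Hausdorff distance. The product $z\cdot w=\sum z_iw_i$ is bilinear, also on $\mathbb C^n$. We set $n_*=\lfloor n/2\rfloor+1$. The letters $c,C$ denote positive constants that may change between occurrences.

## II. Preliminaries

### A. Gaussian Process Barriers

Throughout, $n\ge2$ and
$$k(x)=\int_{\mathbb R^n}e^{i\xi\cdot x}S(\xi)\,d\xi,$$
where $S$ is an even, continuous, strictly positive probability density. The native space $\mathcal H$ consists of the real functions $g(x)=\int e^{i\xi\cdot x}\hat g(\xi)d\xi$ with $\|g\|^2=\int|\hat g|^2/S<\infty$. These functions vanish at infinity and satisfy $g(x)=\langle g,k(\cdot-x)\rangle$. A *uniqueness set* is a set on which no nonzero element of $\mathcal H$ vanishes identically.

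A *cloud* is a nonempty finite set $X=\{x_j\}\subset\mathbb R^n$. Let $K=(k(x_i-x_j))_{ij}$ and $k_X(p)=(k(p-x_j))_j$, and let $\tau\ge0$ be the ratio of noise variance to signal variance. Define
$$\lambda(p)=(K+\tau I)^{-1}k_X(p),\qquad o_X(p)=\sum_j\lambda_j(p),\qquad \sigma_X^2(p)=1-\lambda(p)\cdot k_X(p).$$
With prior mean $m_0>0$ and label $y_{\rm obs}<0$, the posterior mean is $\mu_X=m_0-(m_0-y_{\rm obs})o_X$. Hence
$$\mu_X(p)\ge0\iff o_X(p)\le\theta,\qquad \theta:=\frac{m_0}{m_0-y_{\rm obs}}\in(0,1).$$
We work at unit length scale. Replacing $k$ by $k(\cdot/\ell)$ multiplies all radii below by $\ell$.

### B. Kernel Classes

The kernel is **tempered** if $S\in C^{n_*}$ and, for some constant $A$,
$$|\partial^\alpha S|\le AS\qquad(|\alpha|\le n_*).$$
It is **entire** if $\int e^{t|\xi|}S(\xi)d\xi<\infty$ for every $t>0$.

It is a **regular mixture** if:

- $k(x)=\int_{(0,\infty)}e^{-|x|^2/(4t)}d\varpi(t)$ for a probability measure $\varpi$;
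- $\int|x|^{n_*}k(x)dx<\infty$;
- the limit $a=\lim_{r\to\infty}r^{-1}\log(1/S(r))$ exists in $[0,\infty]$.

Here $S(r)$ is the radial profile of $S$. For such kernels we put
$$\mathcal I=\int_1^\infty r^{-2}\log(1/S(r))\,dr.$$

## III. Problem Formulation: Cloud-Independent Certificates

For fixed $k,\theta,\tau$, define
$$r_N=\inf\{\operatorname{dist}(p,X):|X|\le N,\ o_X(p)\le\theta\},\qquad r_\infty=\inf_Nr_N,$$
$$R_\infty=\sup\{\operatorname{dist}(p,X):X\text{ a cloud},\ o_X(p)>\theta\}.$$
We call the kernel **sound** if $r_\infty>0$, and **tight** if $R_\infty<\infty$. Soundness means that one length scale guarantees a prescribed clearance for every cloud. Tightness means that all points sufficiently far from the cloud are accepted.

**Problem 1.** Determine which kernels are sound and which are tight. For the squared-exponential kernel, determine the decay of $r_N$.

For the control application we use the setting of [9]. The plant is $\dot{\mathsf x}=\mathsf f(\mathsf x)+\mathsf g(\mathsf x)u$, with a $C^1$ protected point $P(\mathsf x)\in\mathbb R^n$ and a required clearance $d>0$.

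**Assumption 1.** The obstacle boundary is nonempty and compact, and $d_{\mathrm H}(\partial\mathcal O(t),\partial\mathcal O(s))\le\bar v|t-s|$. At each time $t_i=iT$, a cloud $X^i\subset\partial\mathcal O(t_i)$ with $d_{\mathrm H}(X^i,\partial\mathcal O(t_i))\le\delta_i$ is available.

## IV. Exact GP Barriers: Classification and Safety Guarantee

**Theorem 1 (Kernel Classification).** Let $n\ge2$ and $\theta\in(0,1)$.

1. **Certificate.** If $k$ is tempered, there is $C_k\ge1$ such that
$$|1-o_X(p)|\le C_k\,\sigma_X(p)\tag{1}$$
for every cloud $X$, every $p$ and every $\tau\ge0$. If $\tau<(1-\theta)^2/C_k^2$, then $k$ is sound, with
$$r_\infty\ge r_\star:=\inf\{|x|:1-k(x)^2\ge(1-\theta)^2/C_k^2-\tau\}>0.\tag{2}$$
2. **Conservatism.** For every $\tau\ge0$, a tempered kernel is tight if and only if $\mathcal H$ contains a nonzero compactly supported function.
3. **Obstruction.** For every $\tau\ge0$, an entire kernel is neither sound nor tight.
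4. **Trichotomy.** Let $k$ be a regular mixture. For all sufficiently small $\tau\ge0$, it is sound if and only if $a<\infty$, and tight if and only if $\mathcal I<\infty$.

For standard kernels and small noise, part 4 reads as follows.

| Kernel | Spectral decay | Sound | Tight |
|---|---|---|---|
| Matérn, any $\nu>0$ | polynomial | yes | yes |
| $(1+\lvert x\rvert^2)^{-\alpha}$, $2\alpha>n+n_*$ | exponential | yes | no |
| Squared exponential | Gaussian | no | no |

The next theorem quantifies the loss of soundness in the last row.

**Theorem 2 (Squared-Exponential Kernel).** Let $k(x)=e^{-|x|^2/2}$, $n\ge2$, $\theta\in(0,1)$ and $b>0$. There are $c,C,N_0$, depending only on $n,\theta,b$, such that
$$\frac{c}{(\log N)^{n/4}}\le r_N\le\frac{C(\log\log N)^{n/2}}{(\log N)^{n/4}}$$
whenever $N\ge N_0$ and $N^{-b}\le\tau\le c(\log N)^{-n/2}$. The upper bound holds for all $N^{-b}\le\tau\le1$.

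The certificate (2) can be inserted into the temporal composition of [9]. Fix a horizon $T_M\ge2T$ and $C^1$ weights $\vartheta_i(t)\ge0$ that sum to one and vanish unless $0\le t-t_i\le T_M$.

> **Algorithm 1: Safety filter with exact GP barriers**
>
> 1. For each scan, set $\ell_i=(d+\bar vT_M+\delta_i)/r_\star$.
> 2. Compute the posterior mean $\mu_i$ on $X^i$ with kernel $k(\cdot/\ell_i)$.
> 3. Form $H(t,\mathsf x)=\sum_i\vartheta_i(t)\mu_i(P(\mathsf x))$.
> 4. Apply the admissible input closest to the nominal one that satisfies $\dot H\ge-\gamma H$, where $\gamma>0$.

**Corollary 1.** Let Assumption 1 hold, let $k$ be tempered and $C^1$, and let $\tau<(1-\theta)^2/C_k^2$. Then $H$ is $C^1$, and
$$H(t,\mathsf x)\ge0\implies\operatorname{dist}(P(\mathsf x),\partial\mathcal O(t))\ge d.$$
Every absolutely continuous closed-loop solution starting in $\{H\ge0\}$ keeps this clearance while it exists and step 4 is feasible. If $k$ is tight, then $H\ge0$ wherever the distance exceeds $\bar vT_M+R_\infty\max_{\vartheta_i(t)>0}\ell_i$.

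## V. Theoretical Analysis

### A. Bounds for Arbitrary Clouds

Translate the query point to the origin, and abbreviate $\lambda=\lambda(0)$ and $\sigma=\sigma_X(0)$. As in the Fourier representation of the power function [8], set
$$E(\xi)=1-\sum_j\lambda_je^{i\xi\cdot x_j},\qquad g=k-\sum_j\lambda_jk(\cdot-x_j),\qquad\|E\|_S^2=\int|E|^2S.$$
The quantity to be bounded is $E(0)=1-o_X(0)$.

We have $\int e^{i\xi\cdot x}\overline ES=g(x)$, $g(0)=\sigma^2$ and $g(x_j)=\tau\lambda_j$. Therefore, for every real function $\varphi$,
$$\int\Big(\varphi(0)-\sum_j\varphi(x_j)\lambda_je^{i\xi\cdot x_j}\Big)\overline E\,S\,d\xi=\varphi(0)\sigma^2-\tau\sum_j\varphi(x_j)\lambda_j^2.\tag{3}$$
Taking $\varphi=1$ gives
$$\|g\|^2=\|E\|_S^2=\sigma^2-\tau|\lambda|^2,\qquad\sum_jg(x_j)^2\le\tau.\tag{4}$$
Other choices of $\varphi$ give weighted energy estimates in the spirit of Agmon [11]. They require no information on the geometry of $X$.

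**Lemma 1.** Every tempered kernel satisfies (1). For $n=2,3$, write $S=e^{-2V}$, $a_1=\sup|\nabla V|$ and $a_2=\sup|\Delta V|$. One may take
$$C_k^2=\frac{3a_1^2+a_2}{4S(0)}\quad(n=2),\qquad C_k^2=\frac{a_1(3a_1^2+a_2)}{2\pi S(0)}\quad(n=3).\tag{5}$$

**Lemma 2.** Let $k(x)=e^{-|x|^2/2}$, $\tau>0$ and $|X|\le N$. Then (1) holds with $C_k^2$ replaced by
$$\frac{4\,n!}{\Gamma(1+n/2)}(2L)^{n/2},\qquad L=1+\log(1+2N/\tau).\tag{6}$$

The proofs are in Appendices A and B.

### B. Obstructions

**Lemma 3 (Dense Sampling).** Let $\Gamma$ be a uniqueness set without isolated points, and fix $\tau\ge0$. Let $X_j\subset\Gamma$ be clouds with $\operatorname{dist}(x,X_j)\to0$ for each $x\in\Gamma$. Then $\sigma_{X_j}\to0$ pointwise. If some $s\in\mathcal H$ equals $1$ on $\Gamma$, then $o_{X_j}\to s$ pointwise.

**Proposition 1.** If $k$ is entire, there is a dense set of $s\in\mathcal H$ for which every nonempty relatively open subset of $\{x\in\mathbb R^n:s(x)=1\}$ is a uniqueness set.

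**Lemma 4.** A regular mixture is tempered if $a<\infty$ and entire if $a=\infty$. Its native space contains a nonzero compactly supported function if and only if $\mathcal I<\infty$.

**Proposition 2.** Let $k(x)=e^{-|x|^2/2}$ and $b>0$. For all large $N$, there is a cloud $X$ with at most $N$ points, containing $(0,1,\dots,1)$, such that
$$o_X(p)\le2-c\,\frac{(\log N)^{n/4}}{(\log\log N)^{n/2}}\,p_1\cdots p_n$$
for all $p\in[0,1]^n$ and $N^{-b}\le\tau\le1$. The constant $c$ depends only on $n$.

These statements are proved in Appendices C–F. The relation between compactly supported native functions and nonvanishing posterior variance is known [12]. Inequality (1) is what lets us pass from the variance to the mean.

### C. Proof of Theorem 1

*Part 1.* Lemma 1 gives (1), and letting $|p|\to\infty$ shows $C_k\ge1$. Removing observations increases the variance. So, for every $x\in X$,
$$\sigma_X^2(p)\le1-\frac{k(p-x)^2}{1+\tau}\le\tau+1-k(p-x)^2.$$
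If $o_X(p)\le\theta$, it follows that
$$1-k(p-x)^2\ge(1-\theta)^2/C_k^2-\tau.\tag{7}$$
This proves (2), with $r_\star>0$ by continuity of $k$.

*Part 2.* Suppose $0\ne\phi\in\mathcal H$ has compact support. Since $\hat\phi\ne0$ almost everywhere, its translates span a dense subspace. Thus, for every $\varepsilon>0$, there is a compactly supported $\phi_\varepsilon\in\mathcal H$ with $\|k-\phi_\varepsilon\|\le\varepsilon$.

If $X$ avoids the support of $\phi_\varepsilon$, then $v=\sum_j\lambda_jk(\cdot-x_j)$ satisfies
$$\|v\|^2\le\lambda\cdot k_X(0)=\langle v,k-\phi_\varepsilon\rangle.$$
Hence $\|1-E\|_S=\|v\|\le\varepsilon$. By (8) in Appendix A, the functions $1-E$ are bounded in the Sobolev space $H^{n_*}$ of the unit ball. This space embeds compactly into the continuous functions. Consequently, $o_X(0)=1-E(0)\to0$ as $\operatorname{dist}(0,X)\to\infty$, uniformly in $X$. So $k$ is tight.

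If no such $\phi$ exists, then $\{|x|\ge R\}$ is a uniqueness set for every $R$. Lemma 3 and (1) give clouds in this set with $o_X(0)\to1$. So $k$ is not tight.

*Part 3.* Fix $0<r<R$. Take $p_1,p_2$ outside the unit sphere, at distances $r/2$ and $2R$ from it. Choose $s_0\in C_c^\infty$ with $s_0=1$ and $\nabla s_0\neq0$ on the sphere, $s_0(p_1)=-1$ and $s_0(p_2)=2$.

Band-limited Schwartz functions belong to $\mathcal H$ and approximate $s_0$ in $C^1$. Since $k$ is entire, convergence in $\mathcal H$ implies convergence in $C^1$. We can therefore choose $s$ as in Proposition 1 with $s(p_1)<0$ and $s(p_2)>1$, such that $\{s=1\}$ has a component $\Gamma$ that is an arbitrarily small perturbation of the sphere.

By Lemma 3, every sufficiently dense sample $X$ of $\Gamma$ satisfies $o_X(p_1)<0$ and $o_X(p_2)>1$. Also $\operatorname{dist}(p_1,X)<r$ and $\operatorname{dist}(p_2,X)>R$. Since $r$ and $R$ were arbitrary, $k$ is neither sound nor tight.

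*Part 4.* Combine parts 1–3 with Lemma 4, noting that $a=\infty$ forces $\mathcal I=\infty$. ∎

### D. Proofs of Theorem 2 and Corollary 1

For the lower bound in Theorem 2, use (7) with the constant (6) and the inequality $1-k(x)^2\le|x|^2$. For the upper bound, apply Proposition 2 at $p=(p_1,1,\dots,1)$, choosing $p_1$ so that the right-hand side is zero. ∎

For Corollary 1, $H$ is $C^1$ because $k$, $P$ and the weights are. If $H\ge0$, then $\mu_i(P(\mathsf x))\ge0$ for some $i$ with $\vartheta_i(t)>0$. By (2) and Assumption 1,
$$\operatorname{dist}(P(\mathsf x),\partial\mathcal O(t))\ge r_\star\ell_i-\delta_i-\bar vT_M=d.$$
Step 4 makes $e^{\gamma t}H$ nondecreasing along solutions. Under the hypothesis of the last assertion, $\operatorname{dist}(P(\mathsf x),X^i)>R_\infty\ell_i$ for every active scan, so every active $\mu_i$ is nonnegative there. ∎

## VI. Numerical Values of the Certificates

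The Matérn spectral density is
$$S(\xi)=\frac{\Gamma(\bar\nu)}{\pi^{n/2}\Gamma(\nu)}(1+|\xi|^2)^{-\bar\nu},\qquad\bar\nu=\nu+n/2,$$
so $a_1=\bar\nu/2$ and $a_2=n\bar\nu$.

Take $\nu=3/2$, that is, $k(x)=(1+|x|)e^{-|x|}$. With $\theta=1/2$ and $\tau=0$, as in [9], formulas (2) and (5) give:

| Dimension | $C_k^2$ | $r_\star$ |
|---|---|---|
| 2 | $<5.08$ | $>0.24$ |
| 3 | $<9.28$ | $>0.17$ |

A single observation has its zero level at distance about $1.68$. The planar guarantee for all clouds is thus about seven times smaller than the one-point radius.

For the planar squared-exponential kernel with $\theta=1/2$, $N=10^4$ and $\tau=10^{-6}$, formula (6) gives $r_N>0.025$. None of these constants has been optimized. The clouds of Proposition 2 are asymptotic worst cases and are not meant to describe typical scans.

## VII. Conclusions

At small noise, ordinary GP regression with a tempered kernel certifies distance for every finite cloud. Among regular mixtures, soundness fails exactly for entire kernels, and tightness fails exactly when the logarithmic integral diverges. For the squared-exponential kernel, in the stated noise range, the loss has logarithmic exponent $n/4$. Mixtures without a spectral decay rate and the $\log\log N$ factor in Theorem 2 remain open. Feasibility of the safety filter is assumed here, as in [9].

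## Appendix

### A. Proof of Lemma 1

Take $\varphi(x)=x^{2\alpha}$ in (3), with $0<|\alpha|\le n_*$. The first factor is then $(-1)^{|\alpha|}\partial^{2\alpha}E$. All derivatives of $E$ are bounded, and those of $S$ up to order $n_*$ are integrable. Integration by parts gives
$$\int\partial^\alpha E\;\partial^\alpha(\overline ES)\le0.$$
The Leibniz rule and Cauchy–Schwarz yield
$$\|\partial^\alpha E\|_S\le A\sum_{\beta<\alpha}\binom\alpha\beta\|\partial^\beta E\|_S.$$
By induction from (4),
$$\|\partial^\alpha E\|_S\le C\sigma\qquad(|\alpha|\le n_*).\tag{8}$$
Since $S$ is bounded below on the unit ball and $n_*>n/2$, Sobolev embedding proves (1).

For (5), put $\psi=Ee^{-V}$ and use unweighted $L^2$ norms, so $\|\psi\|_2\le\sigma$. The choice $\varphi=|x|^2$ gives
$$\operatorname{Re}\int(\nabla\psi+\psi\nabla V)\cdot\overline{(\nabla\psi-\psi\nabla V)}\le0.$$
Hence $\|\nabla\psi\|_2\le a_1\sigma$. Next,
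$$\Delta(e^{\pm V}\psi)=e^{\pm V}\big[\Delta\psi+|\nabla V|^2\psi\pm(2\nabla V\cdot\nabla\psi+\psi\Delta V)\big].$$
The choice $\varphi=|x|^4$ therefore gives
$$\|\Delta\psi+|\nabla V|^2\psi\|_2\le\|2\nabla V\cdot\nabla\psi+\psi\Delta V\|_2,$$
so $\|\Delta\psi\|_2\le(3a_1^2+a_2)\sigma$.

Finally, we use the known inequalities
$$|\psi(0)|^2\le\tfrac14\|\psi\|_2\|\Delta\psi\|_2\quad(n=2),\qquad|\psi(0)|^2\le\tfrac1{2\pi}\|\nabla\psi\|_2\|\Delta\psi\|_2\quad(n=3).$$
They follow from Fourier inversion and Cauchy–Schwarz with weights $t^2+|x|^4$ and $t^2|x|^2+|x|^4$, optimized over $t$. Since $|\psi(0)|^2=S(0)|E(0)|^2$, we obtain (5). ∎

### B. Proof of Lemma 2

Take $\varphi(x)=e^{-2\eta\cdot x}$ in (3). Write $x_0=0$, $c_0=1$ and $c_j=-\lambda_j$. After symmetrization, the left side equals
$$\sum_{i,j}c_ic_je^{-\eta\cdot x_i}e^{-\eta\cdot x_j}\cosh(\eta\cdot(x_i-x_j))\,k(x_i-x_j).$$
The function $k(x)\cosh(\eta\cdot x)$ has signed spectral density $e^{|\eta|^2/2}\cos(\xi\cdot\eta)S(\xi)$. Therefore
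$$e^{|\eta|^2/2}\int|E(\xi+i\eta)|^2\cos(\xi\cdot\eta)S(\xi)\,d\xi=\sigma^2-D,\qquad D=\tau\sum_j\lambda_j^2e^{-2\eta\cdot x_j}.\tag{9}$$

By (4), $1\le\|E\|_S+\sum_j|\lambda_j|\le\sigma\sqrt{1+N/\tau}$. Cauchy–Schwarz then gives
$$|E(\xi+i\eta)|^2\le(\sigma^{-2}+N/\tau)(\sigma^2+D)\le e^{L-1}(\sigma^2+D).$$
Let $|\eta|\le L^{-1/2}$. The set where $\cos(\xi\cdot\eta)<0$ has $S$-measure at most $e^{-\pi^2L/8}\le e^{-L}$. Its contribution to (9) has modulus at most $\sigma^2+D$. The positive contribution is therefore at most $2\sigma^2$.

On the complex ball $|\xi|^2+|\eta|^2\le1/L$, we have $\cos(\xi\cdot\eta)S(\xi)\ge\frac12(2\pi)^{-n/2}$. On each slice of this ball with $\eta$ fixed, $\int|E|^2d\xi\le4(2\pi)^{n/2}\sigma^2$. Integrating over $\eta$ and applying the sub-mean inequality to $|E|^2$ gives (6). ∎

### C. Proof of Lemma 3

Suppose that $\|h_j\|$ and $\sum_{x\in X_j}h_j(x)^2$ are bounded. We claim that $h_j\to0$ weakly.

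Bounded subsets of $\mathcal H$ are equicontinuous. If a weak subsequential limit were nonzero at a point of $\Gamma$, then along that subsequence $|h_j|$ would eventually be bounded below near that point. The number of points of $X_j$ there tends to infinity, a contradiction. Every weak limit thus vanishes on $\Gamma$ and is zero.

By (4), the claim applies to the functions $g$ associated with any fixed query point. This gives $\sigma_{X_j}\to0$.

Next, write $o_X=\sum_ic_ik(\cdot-x_i)$ with $c=(K+\tau I)^{-1}\mathbf1$. Then
$$\langle s,o_X\rangle=\sum_ic_i=\|o_X\|^2+\tau|c|^2,\qquad(s-o_X)(x_i)=\tau c_i.$$
So $\|o_X\|\le\|s\|$ and $\sum_i(s-o_X)(x_i)^2\le\tau\|s\|^2$. The claim applies to $s-o_{X_j}$. ∎

### D. Proof of Proposition 1

Let $\mathcal E=\mathbb R\oplus\mathcal H$. Its elements extend to entire functions, and norm convergence implies locally uniform convergence on $\mathbb C^n$. The constants and the real band-limited Schwartz functions span a dense subspace $\mathcal B$ that is closed under multiplication. Let $Z(f)$ be the complex zero set of $f$, let $Z^*(f)=\{f=0,\ df\ne0\}$, and let $B_R$ be the closed ball in $\mathbb C^n$.

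We use the following fact [13, Thm. 4.1.9]. A sequence of subharmonic functions on a domain, locally uniformly bounded above, either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$.

**Step 1: For a residual set of $f\in\mathcal E$, if $q$ is entire and $fq\in\mathcal E$, then $q$ is constant.**

This is a category version of the maximal zero sets of [14]. For related arguments with random functions, see [15].

Let $J_R(f)$ be the average of $\log|f|$ over $B_R$. By the fact above, it is continuous on $\mathcal E\setminus\{0\}$. Put $M(R)=\sup_{\|h\|\le1}J_R(h)$, and consider the open sets
$$\mathcal U_j=\{f:J_R(f)>M(R)-\tfrac12\log R\text{ for some }R\ge j\}.$$
To see that they are dense, choose $\|h\|\le1$ with $J_R(h)\ge M(R)-1$. For every $w\in\mathbb C$, the average of $\log|t+w|$ over $t\in[-\varepsilon,\varepsilon]$ is at least $\log\varepsilon-1$. Hence some such $t$ satisfies
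$$J_R(f+th)\ge M(R)+\log\varepsilon-2.$$
For large $R$, this puts $f+th$ in $\mathcal U_j$.

Now let $f\in\bigcap_j\mathcal U_j$ and $fq\in\mathcal E$, with $q$ nonconstant. The function $q$ is real on $\mathbb R^n$, so we may subtract $q(0)$ and assume $q(0)=0$. Jensen's formula on complex lines gives $J_R(q)\ge J_1(q)+\log R$ for $R\ge1$. Therefore
$$J_R(f)+J_1(q)+\log R\le M(R)+\log\|fq\|.$$
This contradicts $f\in\mathcal U_j$ for large $j$.

**Step 2: An omitted-value statement.** Let $Q(z)=z\cdot z$, and let $Z\subset\mathbb C^n$ be a closed connected smooth complex hypersurface on which $Q$ is nonconstant. We show, by a classical Hartogs argument, that the open set $Q(Z)$ is dense in $\mathbb C$.

Write $Z=Z(F)$ with $F$ entire, as is possible on $\mathbb C^n$. Choose $w\in Z$ with $Q(w)\neq0$ and $d(Q|_Z)(w)\ne0$. Suppose $Q(Z)$ omits a disc. For a complex skew-symmetric matrix $Y$, put
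$$G(r,t)=F(re^{tY}w).$$
Since $Q(re^{tY}w)=r^2Q(w)$, the function $G(r,\cdot)$ has no zeros for $r$ in some nonempty open set $\Omega'$.

Suppose $G(1,t_0)\ne0$. On the domain $\Omega=\{r:G(r,t_0)\ne0\}$, expand $1/G=\sum_jc_j(r)(t-t_0)^j$. The functions $j^{-1}\log|c_j|$ are locally uniformly bounded above and tend to $-\infty$ on $\Omega'$. They therefore tend to $-\infty$ on $\Omega$. Thus $1/G(1,\cdot)$ is entire, contradicting $G(1,0)=0$.

It follows that $e^{tY}w\in Z$ for all $t$ and $Y$. The vectors $Yw$ fill $\ker dQ(w)$, so $T_wZ=\ker dQ(w)$. This contradicts the choice of $w$.

**Step 3: For a residual set of $f$, the set $Z(f)$ equals $Z^*(f)$ and is connected.**

Let $\mathcal V_j$ be the set of $f$ for which $Z(f)\cap B_j$ is empty or lies in one component of $Z^*(f)$. It suffices to show that $\mathcal V_j$ is open and dense.

A compact connected subset of $Z^*(f)$ can be covered by finitely many boxes in which $Z(f)$ is a holomorphic graph. The graphs, and their overlaps along that subset, persist under small perturbations of $f$. This *persistence* shows that $\mathcal V_j$ is open.

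For density, start with a nonconstant $f\in\mathcal B$. A holomorphic function has countably many critical values. After subtracting a small real constant, we may therefore assume $Z(f)=Z^*(f)$. Let $Z_1,\dots,Z_l$ be the components meeting $B_j$.

Choose a real center $y$ such that $Q(z)=(z-y)\cdot(z-y)$ is nonconstant on each $Z_i$. This is possible because $\dim Z_i\ge1$, so the bad centers for $Z_i$ lie in a proper affine subspace. Take a nonzero band-limited Schwartz function $v\in\mathcal B$ radial about $y$. Then $v=\phi\circ Q$ with $\phi$ entire and nonconstant.

By Step 2 and Liouville's theorem, there is $\rho\ne0$ that is an attained regular value of every $Q|_{Z_i}$, with $\phi'(\rho)\ne0$ and with $\zeta=\phi(\rho)$ nonreal and arbitrarily large. Set
$$h=(1-v/\zeta)(1-v/\bar\zeta).$$
For large $|\zeta|$, the product $fh\in\mathcal B$ is close to $f$, and $h$ has no zeros in $B_j$. The connected quadric $\Sigma=\{Q=\rho\}$ lies in $Z^*(h)$ and meets every $Z_i$ transversally.

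At one intersection point for each $i$, take a polydisc chart whose first two coordinates are $f$ and $h$. In this chart, $\{fh=t\}$ is smooth and connected for small $t\neq0$.

The sets $Z_i\setminus Z(h)$ and $\Sigma\setminus Z(f)$ lie in $Z^*(fh)$. They are connected, being complements of proper analytic subsets in connected complex manifolds. Choose a compact connected subset of $Z_i\setminus Z(h)$ that contains $Z_i\cap B_j$ and meets chart $i$. Choose one in $\Sigma\setminus Z(f)$ that meets all the charts. Persistence now gives $fh-t\in\mathcal V_j$ for small real $t\neq0$.

**Step 4: Conclusion.** By Baire's theorem, for a dense set of $s\in\mathcal H$, some nonzero multiple $f$ of $1-s$ has the properties of Steps 1 and 3.

Let $h\in\mathcal H$ vanish on a nonempty open piece of $Z(f)\cap\mathbb R^n$. Near that piece, $Z(f)$ is the complexification of a real-analytic graph. So $h$ vanishes on an open subset of $Z(f)$, and then on all of $Z(f)$. Since $df\ne0$ there, $h/f$ is entire, hence constant. At real infinity, $h$ tends to zero and $f$ does not. Thus $h=0$. ∎

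### E. Proof of Lemma 4

If $a=\infty$, the kernel is entire by definition. In general, $S(\xi)=\int e^{-t|\xi|^2}d\omega(t)$ for a positive measure $\omega$, and the moment condition gives $\int(1+t^{n_*/2})d\omega<\infty$. Thus $S\in C^{n_*}$, and the tempered bound holds on the unit ball.

Suppose $a<\infty$, so $S(r)\ge ce^{-Br}$ for some $B>0$. For $r=|\xi|\ge1$ and $|\alpha|\le n_*$,
$$|\partial^\alpha S(\xi)|\le C\int(1+tr)^{n_*}e^{-tr^2}d\omega(t).$$
The region $tr\le2B$ contributes at most $CS(r)$. On its complement, the integrand is at most $Ce^{-tr^2/2}\le Ce^{-Br}$. Hence $k$ is tempered.

For the last assertion we use two classical facts [16].

- If $\psi\ge0$ is nondecreasing and $\int_1^\infty\psi(t)t^{-2}dt<\infty$, there is a nonzero real continuous compactly supported function $\phi$ on $\mathbb R$ with $|\hat\phi(t)|\le e^{-\psi(|t|)}$.
- If $F\not\equiv0$ is entire, of exponential type and bounded on $\mathbb R$, then $\int(1+t^2)^{-1}\log|F(t)|\,dt>-\infty$.

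If $\mathcal I<\infty$, apply the first with $\psi(t)=\log(S(0)/S(\sqrt n\,t))$. The Fourier transform of $\prod_i\phi(x_i)$ is bounded in modulus by $S/S(0)$, so this product lies in $\mathcal H$.

Conversely, let $0\ne\phi\in\mathcal H$ have compact support. For almost every unit vector $e$, the function $F(t)=\hat\phi(te)$ is not identically zero and satisfies $\int_1^\infty|F|^2/S<\infty$. Since $\log(1/S)\le|F|^2/S-2\log|F|$, the second fact gives $\mathcal I<\infty$. ∎

### F. Proof of Proposition 2

We first obtain an amplification of order $m^{1/4}$ in one variable, using $2m$ *complex* interpolation nodes. A tensor product raises it to $m^{n/4}$. We then enforce the complex conditions through $\exp(O(m\log^2m))$ *real* observations.

**Setting.** Write $g(x)=e^{-|x|^2/2}G(x)$. This identifies the complexification of $\mathcal H$ with the Fock space, where
$$\|G\|^2=\pi^{-n}\int_{\mathbb C^n}|G|^2e^{-|z|^2},\qquad|G(z)|\le\|G\|e^{|z|^2/2}.$$
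The function $k(\cdot-p)$ corresponds to $\kappa_p(z)=e^{p\cdot z-|p|^2/2}$.

In one variable, $e_j=z^j/\sqrt{j!}$ is an orthonormal basis. Let $\chi_J$ be the Taylor polynomial of $e^{z^2/2}$ of order $J$. Its coefficient at $e_{2j}$ is $2^{-j}\binom{2j}{j}^{1/2}\le1$, so $\|\chi_J\|\asymp J^{1/4}$. For a polynomial $Q$, let $\Pi_Q$ be the orthogonal projection onto the functions divisible by $Q$.

Suppose $Q$ has degree $D$ and zeros in $|z|\le R$. Multiplication by $z-w$, with $|w|\le R$, has norm at most $R+\sqrt D$ on polynomials of degree less than $D$. Newton's interpolation formula therefore bounds the norm of the remainder of $z^j$ modulo $Q$ by
$$\sum_i\binom jiR^{j-i}(R+\sqrt D)^i\le R_1^j,\qquad R_1=2R+\sqrt D.$$
Consequently, if $\Pi_Qv=0$ and $\|v\|\le1$, then
$$|\langle v,e_j\rangle|\le R_1^j/\sqrt{j!},\qquad|v(z)|e^{-|z|^2/2}\le e^{R_1|z|-|z|^2/2}\le e^{R_1^2-|z|^2/4}.\tag{10}$$

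**Step 1: One variable.** Let $m=K_0l$, where $K_0$ is a large fixed integer and $l\to\infty$. Set
$$F_0=z+\frac{\chi_l-1}{\|\chi_l-1\|},\qquad F=F_0+e_m,\qquad\chi=\chi_{m^2}.$$
Then $F(0)=0$, $\|F_0\|^2=2$ and $\|F\|^2=3$. For $|z|\ge2\sqrt m$ and $j\le m$, we have $|e_j|\le2^{j-m}|e_m|$. So all zeros of $F$ lie in $|z|<2\sqrt m$.

Define an operator $\mathcal R$ that vanishes on polynomials of degree at most $m$ and satisfies
$$\mathcal Re_{m+j}=\sqrt{\frac{m!}{(m+j)!}}\,z^jF_0\qquad(j\ge1).$$
Then $\|\mathcal Re_{m+j}\|^2\le2t_j$, where $t_j=\prod_{i=1}^j\frac{l+i}{m+i}$. Telescoping the identity
$$(m-l-1)t_j=(m+j)t_j-(m+j+1)t_{j+1}$$
gives $\sum_{j\ge1}t_j\le(l+1)/(m-l-1)$. Thus $\|\mathcal R\|\le CK_0^{-1/2}$. Also $t_j\le(3/4)^{\min(j,m)}$, so $\|\mathcal R(\chi-\chi_m)\|\le C$.

Let $U$ be the closed span of $F$ and the $e_j$ with $j>m$. The invertible operator $I+\mathcal R$ maps $U$ into the multiples of $F$. Both spaces have codimension $m$, so it maps onto them. Hence $\Pi_F$ differs in norm from the projection onto $U$ by at most $2\|\mathcal R\|$. Treating $\chi_m$ and $\chi-\chi_m$ separately, we obtain
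$$\|\Pi_F\chi-c_mF-(\chi-\chi_m)\|\le CK_0^{-1/4}l^{1/4}+C,\qquad c_m=\tfrac13\langle\chi_m,F\rangle\asymp l^{1/4},$$
with absolute constants.

On $|z|\le2$, the function $\chi-\chi_m$ is bounded and $F=z+o(1)$. We can therefore fix $K_0$ so that $|\Pi_F\chi/c_m-z|\le1/4$ there for all large $l$.

We now add distant real zeros. Put
$$t=25\sqrt m,\qquad F_1=F\cdot(z-t)^m,\qquad\Pi=\Pi_{F_1}.$$
Unit vectors in $V=\ker\Pi_F$ satisfy (10) with $R_1=5\sqrt m$. By translation invariance of $\mathcal H$, those in $V'=\ker\Pi_{(z-t)^m}$ satisfy the same weighted pointwise bound centered at $t$. Inner products between unit vectors of $V$ and $V'$ are thus at most $2e^{2R_1^2-t^2/8}\le e^{-m}$ in modulus.

Since $\ker\Pi=V+V'$, the operator $\Pi_F-\Pi$ is within $O(e^{-m})$ of the projection onto $V'$. Unit vectors in $V'$ are $O(e^{-m})$ on $|z|\le2$, and $\|\chi\|\le C\sqrt m$. Therefore $|\Pi\chi/c_m-z|\le1/2$ on this disc. The difference vanishes at zero, so the Schwarz lemma gives
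$$(\Pi\chi)(x)\ge c\,m^{1/4}x\qquad(0\le x\le1).\tag{11}$$

**Step 2: Real hypersurfaces.** Set
$$\Phi_0(z)=\prod_{i=1}^nF_1(z_i),\qquad\rho=1000\sqrt m,\qquad\delta=m^{-n-2},\qquad\varepsilon=\delta^5.$$
Move the zeros of $F_1$, counted with multiplicity, by at most $\delta$ so that their mutual distances are at least $\delta^2$. Keep $0$ fixed, keep real zeros real, and preserve conjugation symmetry. Let $\Phi_1$ be the resulting modification of $\Phi_0$.

For each coordinate $i$ and each nonreal pair $w,\bar w$, choose one of the $m$ zeros $t'$ near $t$, using different zeros for different pairs. Replace the corresponding three linear factors of $\Phi_1$ by
$$(z_i-w)(z_i-\bar w)(z_{i+1}-t')-\varepsilon.\tag{12}$$
Indices are cyclic, and this is where $n\ge2$ is used. Call the resulting polynomial $\Phi$. Its factors are the cubics (12) and real linear factors, one of which is $z_1$.

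Let $\|\cdot\|_\rho$ be the Fock norm with integration restricted to the polydisc $\{|z_i|<\rho\text{ for all }i\}$. For $|w|\le\rho-2$ and holomorphic $h$,
$$\|h\|_\rho\le C\|(z_i-w)h\|_\rho.$$
Indeed, only the disc $|z_i-w|<1$ needs attention. On $|z_i-w|<2$, the weighted modulus of $h$ is comparable to the modulus of a holomorphic function of $z_i$. Its square integral over the inner disc is therefore bounded by a constant times that over the surrounding annulus.

Expand $\Phi$ in the linear factors of $\Phi_0$. Each omitted factor comes with a coefficient of size at most $\delta$. Thus
$$\|(\Phi-\Phi_0)q\|_\rho\le\big((1+C\delta)^{3nm}-1\big)\|\Phi_0q\|_\rho\le Cm\delta\|\Phi_0q\|_\rho.\tag{13}$$
The same argument applies to the full Fock norm.

Let $\Gamma=\{\Phi=0\}\cap[-2\rho,2\rho]^n$ and $\Lambda=A_0m\log^2m$, where the constant $A_0$ is chosen in Step 4. Choose $X\subset\Gamma$ containing $(0,1,\dots,1)$, with at least $e^{2\Lambda}$ points within distance $e^{-\Lambda}$ of each point of $\Gamma$. This is possible with $|X|\le e^{C\Lambda}$.

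Fix $p\in[0,1]^n$, and let
$$G=\kappa_p-\sum_j\lambda_j(p)\kappa_{x_j}.$$
By (4), $\|G\|\le1$ and the corresponding $g$ satisfies $\sum_jg(x_j)^2\le\tau\le1$. Since $2-2k(x)\le|x|^2$, the function $g$ is 1-Lipschitz. Hence $|g|\le2e^{-\Lambda}$ on $\Gamma$, and
$$|G|\le e^{Cm-\Lambda}\quad\text{on }\Gamma.\tag{14}$$

**Step 3: Analytic continuation.** We claim that, for large $m$,
$$|G|\le e^{-cA_0m\log m}\quad\text{on }\{\Phi=0\}\cap\{|z_i|\le\rho\text{ for all }i\},\tag{15}$$
with $c$ independent of $A_0$.

Consider a factor (12), with $\operatorname{Im}w>0$. By conjugation symmetry, it suffices to treat $\operatorname{Im}z_i\ge0$. Put
$$\beta=\frac{z_i-w}{z_i-\bar w},\qquad\beta_0=\frac{\varepsilon}{8\rho|w-\bar w|^2}\in[m^{-C},\delta].$$
The zero set of the factor is the graph
$$z_{i+1}=t'-8\rho\beta_0\frac{(1-\beta)^2}{\beta}.$$
For real $z_i$, the value of $z_{i+1}$ is real and within $4\delta$ of $t'$. Graph points in the polydisc satisfy $|\beta|\ge2\beta_0$. Graph points with $|\beta|\ge\beta_0$ have $|z_{i+1}|\le33\rho$. So $|G|\le e^{Cm}$ at the latter points whenever the free coordinates have modulus at most $2\rho$.

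Let $\omega$ be the harmonic measure of the diameter in the upper half-disc of radius $2\rho$. On the half-disc of radius $\rho$, it is $C/\rho$-Lipschitz and at least an absolute constant $c_0>0$. Let $\omega_*$ be its maximum on the small disc $\{|\beta|\le\beta_0\}$. After this disc is removed, the maximum principle bounds the harmonic measure of the diameter from below by
$$\omega(z_i)-\omega_*\frac{\log|\beta|}{\log\beta_0}.$$
Let $|z_i|\le\rho$. If $|\beta|\ge\beta_0^{c_0/2}$, this expression is at least $c_0/2$. If $2\beta_0\le|\beta|<\beta_0^{c_0/2}$, then $|z_i-w|\le C\rho\delta^{c_0/2}$, and it is at least
$$\frac{c_0\log2}{\log(1/\beta_0)}-C\delta^{c_0/2}\ge\frac c{\log m}.$$

Apply the two-constants theorem in $z_i$, using (14) and keeping the other free coordinates real. Then apply it in each remaining free coordinate, where the harmonic measure is at least $c_0$. This proves (15) for cubic factors. For linear factors, only the latter applications are needed.

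**Step 4: Approximate division.** On the torus $\mathbb T=\{|z_i|=\rho\text{ for all }i\}$, with normalized measure, we have $1\le|\Phi|\le m^{Cm}$. Let $q$ be the part of the Fourier series of $G/\Phi$ in which all exponents are nonnegative.

Fix all coordinates except $z_i$ on their circles. Then $\Phi$ is a polynomial of degree $2m$ in $z_i$, with leading coefficient of modulus at least one. It has one zero within $\sqrt\varepsilon$ of each perturbed zero of $F_1$. These zeros lie in $|z_i|<\rho/2$ and are $\delta^2/2$-separated.

The terms of $G/\Phi$ with a negative power of $z_i$ sum to its principal parts at these zeros. By (15), each residue has modulus at most
$$(2/\delta^2)^{2m}e^{-cA_0m\log m}.$$
Summing over the zeros and over $i$, we can fix $A_0$ so large that $\|G-\Phi q\|_{L^2(\mathbb T)}\le e^{-m}$. This Hardy norm dominates $\|\cdot\|_\rho$. Together with (13) and $\|G\|\le1$, this gives
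$$\|G-\Phi_0q\|_\rho\le Cm\delta.\tag{16}$$

Set
$$f=\bigotimes_{i=1}^n\Pi\kappa_{p_i},\qquad s=\kappa_p-f.$$
We claim that $\langle\cdot,s\rangle$ has norm at most $C$ with respect to $\|\cdot\|_\rho$.

In one variable, the $e_j$ remain orthogonal for this norm, and
$$\|e_j\|_\rho^2=\frac1{j!}\int_0^{\rho^2}u^je^{-u}du.$$
This is at least $1/2$ when $j+1\le\rho^2/2$, by Markov's inequality. It is always at least $e^{-\rho^2}\rho^{2j}/(j+1)!$.

Both $\kappa_{p_i}$ and $(I-\Pi)\kappa_{p_i}$ have norm at most one and coefficients bounded by $(52\sqrt m)^j/\sqrt{j!}$, the latter by (10). Their squared dual norms are therefore at most
$$2+e^{\rho^2}\sum_{j+1>\rho^2/2}(j+1)(0.052)^{2j}\le C.$$
Dual norms multiply under tensor products, which proves the claim.

The functional $\langle\cdot,s\rangle$ annihilates $\Phi_0$ times any polynomial. Its continuous extension thus annihilates $\Phi_0q$. By (16),
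$$|\langle G,s\rangle|\le Cm\delta.\tag{17}$$

**Step 5: Return to the posterior.** The function $\tilde f=\Phi f/\Phi_0$ vanishes on $X$, and (13) gives $\|\tilde f-f\|\le Cm\delta$. Since $\langle\tilde f,G\rangle=\langle\tilde f,\kappa_p\rangle$, we obtain
$$\langle f,G\rangle=\|f\|^2+O(m\delta).$$
By (4) and (17),
$$\|G\|^2\le\sigma_X^2(p)=\langle G,\kappa_p\rangle=\langle G,f\rangle+O(m\delta).$$
Together these give $\|G-f\|^2\le Cm\delta$.

Let $\boldsymbol\chi=\chi^{\otimes n}$, so $\|\boldsymbol\chi\|\le Cm^{n/2}$. By the choice of $\delta$ and (11), uniformly for $p\in[0,1]^n$,
$$\langle G,\boldsymbol\chi\rangle=e^{-|p|^2/2}\prod_{i=1}^n(\Pi\chi)(p_i)+o(1)\ge c\,m^{n/4}p_1\cdots p_n-o(1).\tag{18}$$

Given $N$, take the largest multiple $m$ of $K_0$ for which the cardinality bound $e^{C\Lambda}$ is at most $N$. Then
$$m\asymp\frac{\log N}{(\log\log N)^2}.$$
Taylor's remainder gives $e^{-|x|^2/2}\boldsymbol\chi(x)=1+O(e^{-m^2})$ on $[-2\rho,2\rho]^n$. By (4) and $\tau\ge N^{-b}$,
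$$\sum_j|\lambda_j|\le\sqrt{N/\tau}=e^{o(m^2)}.$$
Hence $\langle G,\boldsymbol\chi\rangle=1-o_X(p)+o(1)$. Substituting into (18) proves the proposition. ∎
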